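# Deterministic Algorithms for Universal Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Cover's Universal algorithm averages all constant rebalanced portfolios, weighting each by the wealth it has earned. Kalai and Vempala approximated this average in polynomial time by a random walk, while the known deterministic implementations take exponential time. We give a deterministic quasi-polynomial implementation, accurate to a factor $1\pm\epsilon$, for markets with bounded price relatives that satisfy a restricted eigenvalue condition. An arbitrary bounded market satisfies the condition with high probability once a little independent noise is added. The number of days may be smaller or larger than the number of stocks, and the best portfolio may lie anywhere on the boundary of the simplex. The main tool is a pseudorandom generator for the Langevin walk, which also applies to integration problems outside finance.

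## 1. Introduction

An investor who restores the same proportions among $n$ stocks every morning holds a constant rebalanced portfolio (CRP). Cover's UNIVERSAL algorithm [7] spreads its initial wealth uniformly over all CRPs. After $T$ days it has at least a $(T+1)^{-(n-1)}$ fraction of the wealth of the best one [8]. Its portfolio on each day is a ratio of integrals over the simplex, and the known exact methods are exponential in $\min(n,T)$.

Kalai and Vempala [13] noticed that the integrand is log-concave and obtained a randomized polynomial-time approximation. They stressed that an investor values a guaranteed outcome above an expected one. We ask whether their guarantee can be had with certainty.

Log-concavity alone does not suggest how. Deterministic algorithms cannot estimate the volume of a general convex body from a subexponential number of membership queries [2]. For general explicit polytopes, the efficient deterministic estimates that we know of lose exponential factors [5, 22]. Accurate deterministic schemes exist for special families, such as truncated polytopes and certain structured integrals [4, 10, 20]. There are also fast deterministic strategies with regret $O(n\log T)$ [12, 21]. These hold different portfolios, and their guarantees allow them to trail UNIVERSAL by a factor $T^{O(n)}$.

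Our main result is a deterministic algorithm that computes every weight of UNIVERSAL, and its wealth, to within a factor $1\pm\epsilon$ in time
$$\exp\Big(\big(\kappa\log (nT/\epsilon)\big)^{O(1)}\Big).$$
Here price relatives lie in $[\frac12,2]$, and $\kappa$ is small when no short list of stocks can be hedged almost perfectly by the others. In any market perturbed by noise of size $s$, one can take $\kappa=O(s^{-2}\log nT)$ with high probability. To our knowledge, this is the first subexponential deterministic implementation for such markets. We do not obtain polynomial time, and the bound says nothing useful about highly degenerate markets.

The proof has two parts. First, we replace each wall of the simplex by a smooth wall that the wealth function cannot tell from the original. Second, we show that a walk between the smooth walls can be driven by a pseudorandom sequence from a quasi-polynomial list. The algorithm tries the whole list.

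## 2. Notation and Definitions

The market is a sequence of price relative vectors $x_1,\dots,x_T\in[\frac12,2]^n$. Any other fixed interval of positive numbers would change only constants. Let $\Delta$ be the simplex of portfolios and $\mu$ the uniform distribution on it. After $t$ days the CRP $b\in\Delta$ has wealth $P_t(b)=\prod_{i\le t}b\cdot x_i$.

**Definition 1 (UNIVERSAL)** *After day $t$, the universal portfolio gives stock $j$ the weight*
$$u_t^j=\frac{\int_\Delta b_jP_t(b)\,d\mu(b)}{\int_\Delta P_t(b)\,d\mu(b)}.$$

Its wealth is $\prod_{t\le T}u_{t-1}\cdot x_t=\int_\Delta P_T\,d\mu$. We will use
$$u_t^j\ge\frac1{n+t},\qquad \frac14\le \frac{u_t^j}{u_{t-1}^j}\le4. \tag{1}$$
The first bound is Corollary 6 of [13]. The second holds because $b\cdot x_t\in[\frac12,2]$.

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants whose values may change from line to line.

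## 3. Nondegenerate markets

**Definition 2** *For $\kappa\ge1$, a market is $\kappa$-nondegenerate if for all $t\le T$ and $v\in\mathbb R^n$,*
$$t|v|^2\le\kappa\Big(\sum_{i\le t}(x_i\cdot v)^2+\|v\|_1^2\Big). \tag{2}$$

This is a restricted eigenvalue condition of the kind used in sparse regression [18]. The $\ell_1$ term allows it to hold when $t$ is much smaller than $n$. It places no upper limit on common movements of the stocks.

Our guarantee holds for every market satisfying (2). The next proposition shows that such markets are plentiful. Its proof is a standard use of Maurey's sampling argument, as in [16].

**Proposition 3** *Let $x_i=m_i+\xi_i$. Here $m_i\in[\frac34,\frac74]^n$ is chosen by an adversary who sees the past, and $\xi_i$ has fresh independent uniform entries in $\{-s,s\}$, with $0<s\le\frac14$. With probability at least $1-\beta$, the market is $\kappa$-nondegenerate for $\kappa=Cs^{-2}\log(2nT/\beta)$.*

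**Proof.** Inequality (2) is automatic for $t\le\kappa$, so fix $t>\kappa$. For a fixed $v$, the Paley–Zygmund inequality and symmetry show that $|x_i\cdot v|\ge s|v|/2$ with conditional probability at least $3/32$. By Hoeffding's inequality,
$$\sum_{i\le t}(x_i\cdot v)^2\ge s^2t|v|^2/64 \tag{3}$$
fails with probability at most $e^{-t/512}$. Put $k=\lfloor t/(1024\log 2n)\rfloor\geq 1$. Except with probability $e^{-t/1024}\le\beta/T$, inequality (3) holds for every average of $k$ signed coordinate vectors.

Any $v$ with $\|v\|_1=1$ is the mean of a random signed coordinate vector. Let $\hat v$ be the average of $k$ independent copies. Then $E|\hat v|^2\ge|v|^2$ and $E(x_i\cdot\hat v)^2\le(x_i\cdot v)^2+4/k$. Averaging (3) over $\hat v$ gives (2). $\square$

## 4. Deterministic Approximation

Let $0<\epsilon\le\frac12$ and $W=\lceil nT/\epsilon\rceil$. For a sufficiently large absolute constant $C_0$, put
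$$L=\lceil C_0\kappa\log W\rceil,\qquad K=L^2,\qquad \gamma=L^{-10},\qquad \delta=L^{-40}.$$
We have not tried to optimize any exponent.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $|\chi^{(r)}|\le(Cr^2)^r$ for $r\ge1$. For example, take $\chi'(s)$ proportional to $e^{-1/(s(1-s))}$ on $(0,1)$. We build three functions from it.

**The ramp.** Let $\zeta''=\chi$, with $\zeta=0$ on $(-\infty,0]$. For $s\ge0$ we have $0\le\zeta'(s)\le s$ and $\zeta(s)\ge s^2/4-1/2$.

**The logarithm.** Put $\theta(s)=\chi(8s-1)\chi(5-s)$. Define $\phi$ by $\phi''=\theta/s^2+1-\theta$, $\phi(1)=0$ and $\phi'(1)=-1$. Then $\phi=-\log$ on $[\frac14,4]$. On the whole line, $\frac1{25}\le\phi''\le64$ and $|\phi^{(r)}|\le(Cr^2)^r$ for $r\ge2$.

**The soft wall.** Put $\omega(s)=\chi(s/a)\chi((1-s)/a)$, where $a=1/(4(K+1)^2)$. Let
$$w(s)=e^{-\zeta(-s/\delta)}\,(1+q(s)),\qquad q=\omega p_0,$$
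where $p_0$ is the polynomial of degree at most $K$ for which
$$\int_{\mathbb R}\big(w(s)-1_{s\ge0}\big)s^r\,ds=0\qquad(0\le r\le K). \tag{4}$$
Lemma 7 shows that $p_0$ exists and that $q$ is tiny. Kalai and Vempala also damp their integrand near a wall, over a polynomially thin layer. We need a much thicker layer. The correction $q$ cancels the resulting bias, as end corrections do in classical quadrature.

Each stock is measured on its own scale, read off from the previous day's output $\hat u_{t-1}$:
$$\sigma_j=\min\big(\hat u^j_{t-1},\ \gamma/\sqrt t\big),\qquad \Gamma=\{j:\hat u_{t-1}^j<\gamma/\sqrt t\}.$$
We call the stocks in $\Gamma$ *light*. Let $B$ be the $t\times n$ matrix with rows $a_i=(\sigma_jx_i^j)_{j\le n}$. Since $\sum_j\sigma_j\le1$, we have $|a_i|\le2$. For $z\in\mathbb R^n$ define
$$V(z)=(n+t)\,\sigma\cdot z+\sum_{i\le t}\phi(a_i\cdot z),$$
$$U(z)=V(z)+\sum_{j\in\Gamma}\zeta(z_j-L)-\sum_{j\le n}\log w(z_j). \tag{5}$$

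A *$D$-design* is a finitely supported distribution whose moments of total degree at most $D$ equal those of a standard Gaussian vector.

**D-UNIVERSAL$(\kappa,\epsilon)$**

// $\tau=L^{26}$ is the duration of a walk
// $S=W^{120}$ is its number of steps, and $h=\tau/S$
// $\Lambda=L^{45}$ bounds the derivatives in (5)
// $\mathcal D$ is a $4L^3$-design on $(\mathbb R^n)^S$

After each day $t\le L^{22}$, compute $\hat u_t=u_t$ exactly by expanding $P_t$. After each later day:

1. Form $\sigma$ and $U$ from $\hat u_{t-1}$ and $x_1,\dots,x_t$.
2. For every tuple $(g^1,\dots,g^{\Lambda^{24}})$ of points of $\mathcal D$, put $\xi=\Lambda^{-12}\sum_lg^l$ and run
$$z_0=0,\qquad z_{k+1}=z_k-h\nabla U(z_k)+\sqrt{2h}\,\xi_k\quad(0\le k<S). \tag{6}$$
3. Average the endpoints $z_S$, weighting each tuple by the product of its probabilities.
4. Multiply coordinate $j$ of the average by $\sigma_j$, and normalize the sum to one. This is $\hat u_t$.

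## 5. Analysis

**Theorem 4** *On every $\kappa$-nondegenerate market, D-UNIVERSAL satisfies*
$$|\hat u_t^j-u_t^j|\le\frac{\epsilon}{2T}\,u_t^j\qquad\text{for all }t\le T,\ j\le n.$$
*Its wealth is therefore within a factor $1\pm\epsilon$ of the wealth of UNIVERSAL. It runs in time $\exp((\kappa\log(nT/\epsilon))^{O(1)})$, times a polynomial in the input length.*

### 5.1 Plan of the proof

Section 5.3 shows that the distribution $\nu\propto e^{-U}$ has the right mean and satisfies a log-Sobolev inequality. The walk (6) with Gaussian steps therefore finds this mean. Section 6 shows that the pseudorandom steps give almost the same answer.

The correction $q$ makes $U$ slightly nonconvex. For this reason it matters that our log-Sobolev constant does not depend on the wall thickness $\delta$. We can then make the nonconvexity too small to have an effect during the walk.

### 5.2 Summary of known results

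Write $\operatorname{Ent}f=E f\log f-Ef\log Ef$. A distribution satisfies LSI$(\alpha)$ if $\operatorname{Ent}f^2\le\frac2\alpha E|\nabla f|^2$ for all smooth $f$. The following facts are in [1].

* A density $e^{-U}$ with $\nabla^2U\succeq\alpha I$ satisfies LSI$(\alpha)$. Adding to $U$ a function bounded by a constant changes $\alpha$ by at most a constant factor.
* LSI$(\alpha)$ implies $\operatorname{Var}f\le\alpha^{-1}E|\nabla f|^2$. For 1-Lipschitz $f$, it implies $\Pr[|f-Ef|>s]\le2e^{-\alpha s^2/2}$.
* If $\nu$ satisfies LSI$(\alpha)$, the means of $\rho$ and $\nu$ differ by at most $\sqrt{2\,\mathrm{KL}(\rho\|\nu)/\alpha}$.
* For a smooth density $e^{-U}$ on $\mathbb R^n$, let $\mathcal Lu=\sum_j\partial_j^2u-\nabla U\cdot\nabla u$. The functions $\mathcal Lu$ with $u\in C_c^\infty$ are dense among the mean-zero functions in $L^2$, and
$$E(\mathcal Lu)^2=E\Big[\sum_{i,j}(\partial_i\partial_ju)^2+\langle\nabla^2U\,\nabla u,\nabla u\rangle\Big]. \tag{7}$$

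A nonnegative log-concave variable satisfies $EX^k\le k!\,(EX)^k$ [3]. For a standard Gaussian argument and $p\ge2$, the Maurey–Pisier inequality [17] states that
$$\|f-Ef\|_{L^p}\le C\sqrt p\,\big\||\nabla f|\big\|_{L^p}. \tag{8}$$

**Theorem 5 (Theorem 1 of [19])** *Let $\nu\propto e^{-U}$ on $\mathbb R^n$ satisfy LSI$(\alpha)$, with $\|\nabla^2U\|\le\beta$ and $h\le\alpha/(4\beta^2)$. After $k$ steps of the recursion in (6), with independent standard Gaussian $\xi_k$ and initial law $\rho_0$, the law $\rho_k$ satisfies*
$$\mathrm{KL}(\rho_k\|\nu)\le e^{-\alpha hk}\,\mathrm{KL}(\rho_0\|\nu)+8hn\beta^2/\alpha.$$

### 5.3 Soft walls suffice

Throughout this section, $t>L^{22}$ and each $\hat u^j_{t-1}$ is within a factor 2 of $u^j_{t-1}$. By (1),
$$u_t^j/\sigma_j\ge\tfrac18\ \text{ for all }j,\qquad u_t^j/\sigma_j\le8\ \text{ for }j\in\Gamma. \tag{9}$$
Both $L$ and $1/\sigma_j$ are at most $W^{O(1)}$. Call a quantity *negligible* if its absolute value is at most $W^Ce^{-cL}$, with $c,C$ independent of $C_0$.

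**Theorem 6** *The distribution $\nu\propto e^{-U}$ satisfies LSI$(L^{-25})$, and $\sigma_jE_\nu z_j-u_t^j$ is negligible for every $j$.*

We begin with two lemmas about a single wall.

**Lemma 7** *The polynomial $p_0$ exists, and $\|q^{(r)}\|_\infty\le CK^2\delta\,(CK^2(r+1)^2)^r$ for all $r\ge0$. In particular, $|q|\le\frac12$ and $(-\log w)''\ge-L^{-26}$.*

**Proof.** Let $p$ have degree at most $K$, and let $\|p\|$ be its maximum modulus on $[0,1]$. Expansion in Legendre polynomials gives $\|p\|^2\le(K+1)^2\int_0^1p^2$. Since $\omega=1$ on $[a,1-a]$, our choice of $a$ yields
$$\|p\|^2\le2(K+1)^2\int\omega p^2.$$
Markov's inequality $\|p'\|\le2K^2\|p\|$ gives $|p(s)|\le\|p\|e^{2K^2|s|}$. Hence the functional $\ell(p)=\int_{-\infty}^0e^{-\zeta(-s/\delta)}p(s)\,ds$ satisfies $|\ell(p)|\le C\delta\|p\|$.

Condition (4) says that $\int\omega p_0p=-\ell(p)$ for all such $p$. This linear system is positive definite, so it has a unique solution. Taking $p=p_0$ gives $\|p_0\|\le CK^2\delta$. The derivative bounds follow from the product rule and Markov's inequality. Finally, $\zeta$ is convex and $|(\log(1+q))''|\le CK^6\delta\le L^{-26}$. $\square$

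**Lemma 8** *Let $\Phi$ be convex on $\mathbb R$, with $\Phi'(0)=F$ and $|\Phi^{(r)}|\le K^{-2r}$ for $2\le r\le K$. For $d\in\{0,1\}$,*
$$\Big|\int(w(s)-1_{s\ge0})\,s^de^{-\Phi(s)}ds\Big|\le C\,2^{-K}e^{4|F|+C\delta^2F^2}\int_0^1e^{-\Phi(s)}ds.$$

**Proof.** We may assume $\Phi(0)=0$. Write $g=e^{-\Phi}$. By the chain rule,
$$g^{(K)}/g=\sum_{l=0}^K\binom Kl(-\Phi')^{K-l}B_l,$$
where $B_l$ is a sum over partitions of $l$ points into blocks of size at least two. Thus $|B_l|\le l!\,K^{-2l}$, and $|g^{(K)}|\le2\max(1,|\Phi'|)^Kg$.

Between $0$ and $s$ we have $|\Phi'|\le|F|+|s|$ and $g\le e^{|Fs|}$. So $g(s)$ differs from its Taylor polynomial of degree $K-1$ at $0$ by at most
$$2e^{|Fs|}\frac{\big(|s|(1+|F|+|s|)\big)^K}{K!}\le2^{1-K}e^{3|s|(1+|F|+|s|)}.$$
By (4), the Taylor polynomial contributes nothing to the integral.

The function $|w-1_{s\ge0}|$ is at most $2e^{-s^2/4\delta^2}$ for $s<0$, at most $1$ on $[0,1]$, and zero beyond. Integrating the remainder against it gives at most $C2^{-K}e^{3|F|+C\delta^2F^2}$. The lemma follows because $\int_0^1g\ge e^{-|F|-1}$. $\square$

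The scales were chosen so that Lemma 8 applies to $V$ along every coordinate line. Indeed, for $2\le r\le K$,
$$|\partial_j^rV|\le t(2\sigma_j)^r(Cr^2)^r\le(2C\gamma K^2)^r\le K^{-2r}. \tag{10}$$

We exchange the walls one at a time, as in Lindeberg's method. For $0\le k\le n$, let
$$\pi_k(z)=\frac1{Z_k}\,e^{-V(z)-\sum_{j\in\Gamma}\zeta(z_j-L)}\prod_{j\le k}w(z_j)\prod_{j>k}1_{z_j\ge0},$$
where $Z_k$ is the normalizing constant. Thus $\pi_n=\nu$.

**Lemma 9** *For every $j$, the difference $E_{\pi_0}z_j-u_t^j/\sigma_j$ is negligible.*

**Proof.** First consider the log-concave distribution proportional to $e^{-V}$ on the orthant. Write $(\sigma_jz_j)_j=Rb$ with $R\ge0$ and $b\in\Delta$. If $\phi$ were $-\log$, the density of $(R,b)$ would be proportional to $G(R)P_t(b)$, where
$$G(R)=R^{n+t-1}e^{-(n+t)R}.$$
Then $R$ would be independent of $b$ with mean 1, and $Rb$ would have mean $u_t$.

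The actual density is proportional to $G_b(R)P_t(b)$, where $G_b$ is log-concave and equals $G$ on $[\frac12,2]$. At both ends of this interval, $G\le e^{-c(n+t)}G(1)$. Also $\int G\ge G(1)/(n+t)$. By log-concavity, the integrals of $(1+R)G_b$ and $(1+R)G$ outside the interval are negligible multiples of $\int G$, uniformly in $b$. So the mean is correct up to a negligible error.

The remaining factor of $\pi_0$ is at most 1, and it equals 1 unless $z_j>L$ for some $j\in\Gamma$. By (9), these coordinates have mean at most 9. The log-concave moment bound shows that the event has probability at most $2ne^{-L/18}$. By Cauchy–Schwarz, the factor changes every mean negligibly. $\square$

The next lemma is the only place where nondegeneracy is used.

**Lemma 10** *For all $z\in\mathbb R^n$, $\ |z|^2\le5\kappa\gamma^{-2}\,(|Bz|^2+|z_\Gamma|^2)$.*

**Proof.** Put $v_j=\sigma_jz_j$. At most $\sqrt t/\gamma$ stocks lie outside $\Gamma$, and $|\sigma|\le1$. Hence
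$$\|v\|_1^2\le2|z_\Gamma|^2+2|v|^2\sqrt t/\gamma.$$
Since $t>L^{22}\ge16\kappa^2/\gamma^2$, inequality (2) gives $t|v|^2/2\le\kappa(|Bz|^2+2|z_\Gamma|^2)$. Finally, $t|v|^2\ge\gamma^2\sum_{j\notin\Gamma}z_j^2$. $\square$

In particular, every $\pi_k$ has Gaussian tails. Let $I_\Gamma$ be the coordinate projection onto $\Gamma$. For a small absolute constant $c_1$, put
$$J=c_1(B^\top B+L^{-2}I_\Gamma),\qquad\text{so that}\qquad J\succeq\frac{c\gamma^2}{\kappa L^2}I\succeq L^{-24}I. \tag{11}$$

**Lemma 11** *Every $\pi_k$ satisfies $\operatorname{Ent}f^2\le40\,E\langle J^{-1}\nabla f,\nabla f\rangle$.*

**Proof.** The first half follows Helffer's criterion for spin systems [11, 15]. The second follows the two-scale argument of Bauerschmidt and Bodineau [6].

Replace each hard wall by $e^{-\zeta(-z_j/\delta')}$ with $\delta'\le1$. Our bounds will be uniform in $\delta'$, and the lemma follows by letting $\delta'\to0$. The density is now $\pi\propto\exp(-V-\sum_j\psi_j(z_j))$, with $\psi_j''\ge-L^{-26}$.

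*A covariance bound.* For $y\in\mathbb R^n$, let $\pi^y$ be obtained by replacing $V$ with
$$\tilde V=V+\tfrac14\langle J(z-y),z-y\rangle.$$
We claim that $\operatorname{Cov}(\pi^y)\preceq J^{-1}$.

Fix $j\in\Gamma$ and condition on the other coordinates. Apart from the bounded term coming from $q$, the potential $\Phi=\tilde V+\psi_j$ is convex in $z_j$, with second derivative at least 1 outside $[-1,L+1]$. Subtracting $\cos(z_j/2L)$ makes this convex part $1/(8L^2)$-strongly convex. The conditional law therefore satisfies LSI$(c_0/L^2)$ for an absolute constant $c_0$.

Let $v\in C_c^\infty(\mathbb R)$ have antiderivative $u$. Under the conditional law,
$$Ev^2=-E[(u-Eu)\mathcal Lu],\qquad \operatorname{Var}u\le (L^2/c_0)\,Ev^2.$$
Cauchy–Schwarz and integration by parts then give
$$E[(v')^2+\Phi''v^2]=E(\mathcal Lu)^2\ge c_0L^{-2}Ev^2.$$
Now $\partial_j^2\tilde V\le C\gamma^2+c_1/(2L^2)$. With $c_1=\min(c_0/4,1/50)$, we obtain
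$$E[(v')^2+\psi_j''v^2]\ge2c_1L^{-2}Ev^2. \tag{12}$$

Next take $u\in C_c^\infty(\mathbb R^n)$ and apply (7) to $\pi^y$. Discard the terms $(\partial_i\partial_ju)^2$ with $i\ne j$. Use (12) with $v=\partial_ju$ for $j\in\Gamma$, and use $\nabla^2\tilde V\succeq B^\top B/25$. This gives
$$E(\mathcal Lu)^2\ge E\langle(2J-L^{-26}I)\nabla u,\nabla u\rangle\ge E\langle J\nabla u,\nabla u\rangle.$$
For linear $f$, density of the functions $\mathcal Lu$ now yields
$$\operatorname{Var}f=\sup_u\big(2E\,\nabla f\cdot\nabla u-E(\mathcal Lu)^2\big)\le\langle J^{-1}\nabla f,\nabla f\rangle.$$
This proves the claim.

*From covariance to entropy.* Change coordinates linearly so that $J=I$. Let $z\sim\pi$, and let $y$ be $z$ plus independent $N(0,2I)$ noise. Given $y$, the law of $z$ is $\pi^y$. By (11), its potential has Hessian at least $(\frac12-L^{-2})I\succeq\frac14I$. The potential of the law of $y$ has Hessian $\frac12I-\frac14\operatorname{Cov}(\pi^y)\succeq\frac14I$. So both laws satisfy LSI$(\frac14)$.

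Put $g(y)^2=E_{\pi^y}f^2$. Differentiation gives $\nabla g=\operatorname{Cov}_{\pi^y}(f^2,z)/(4g)$. The bound on means from Section 5.2, applied to $f^2\pi^y/g^2$, then gives $|\nabla g|^2\le\frac12\operatorname{Ent}_{\pi^y}f^2$. Hence
$$\operatorname{Ent}_\pi f^2=E\operatorname{Ent}_{\pi^y}f^2+\operatorname{Ent}g^2\le5E\operatorname{Ent}_{\pi^y}f^2\le40E|\nabla f|^2.\qquad\square$$

**Proof (of Theorem 6).** The first assertion follows from Lemma 11 and (11). For the second, we show by induction on $j$ that the means of $\pi_{j-1}$ and $\pi_j$ differ by a negligible amount, with constants independent of $j$. Lemma 9 then finishes the proof.

Take expectations under $\pi_{j-1}$. By the induction hypothesis, Lemma 9 and (9), we have $Ez_j\ge\frac1{10}$, and $Ez_j\le10$ if $j\in\Gamma$. Lemma 11 and (11) give $\operatorname{Var}z_l\le C\kappa L^2/\gamma^2$ for all $l$. In particular, $Ez_l^2\le W^{O(1)}$.

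Let $F=\partial_jV$. Its gradient is $B^\top e$, where $e_i=\phi''(a_i\cdot z)\sigma_jx_i^j$ and $|e|^2\le C\gamma^2$. Thus $\langle J^{-1}\nabla F,\nabla F\rangle\le C\gamma^2$, and Lemma 11 gives
$$\Pr[|F-EF|>s]\le2e^{-cs^2/\gamma^2}. \tag{13}$$

We also need to bound $EF$. Let $Q=\zeta'(z_j-L)$ if $j\in\Gamma$, and $Q=0$ otherwise. Then $Q\ge0$ and $EQ\le10$. Wall $j$ is still hard, so integration by parts on $z_j\ge0$ gives
$$E[F+Q]\ge0,\qquad E[z_j(F+Q)]=1.$$
Therefore
$$-10\le EF\le\frac{1+\sqrt{\operatorname{Var}z_j\operatorname{Var}F}}{Ez_j}\le CL^{3/2}. \tag{14}$$

Let $H$ be the constant 1 or one of the coordinates. By (10), we can apply Lemma 8 on every line in direction $j$. The term $\zeta(z_j-L)$ vanishes wherever $w$ differs from the hard wall, and $F$ varies by at most 1 as $z_j$ ranges over $[0,1]$. Integrating over the lines gives
$$\Big|\frac{Z_j}{Z_{j-1}}E_{\pi_j}H-EH\Big|\le C2^{-K}E\big[(1+|H|)\,e^{4|F|+C\delta^2F^2}\big]\le W^C2^{-K}e^{CL^{3/2}}.$$
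The last step uses Cauchy–Schwarz, (13) and (14). Since $K=L^2$, the right side is negligible. The case $H=1$ shows that $Z_j/Z_{j-1}-1$ is negligible, and the other cases complete the induction. $\square$

## 6. Removing the randomness

This section does not refer to markets. Consider a potential
$$U(z)=\ell\cdot z+\sum_{i=1}^mf_i(a_i\cdot z),\qquad|a_i|\le2,$$
where the $a_i$ include the $n$ coordinate vectors. Let $A$ be the matrix with rows $a_i$. For integers $\Lambda\ge\tau\ge L$, we assume:

* **(A1)** $|f_i^{(r)}|\le\Lambda^r$ everywhere, for $2\le r\le L+2$.
* **(A2)** $\tau\nabla^2U\succeq A^\top A-2I$ everywhere.
* **(A3)** The distribution proportional to $e^{-U}$ satisfies LSI$(L/\tau)$.

We do not assume that $\|A\|$ is small. In our application, the common movement of the stocks can make it polynomially large.

**Theorem 12** *Assume (A1)–(A3). Let $M\ge\max(m,\Lambda,|\nabla U(0)|)$ be an integer, and suppose $L\ge C\log (2M)$. Put $S=M^{40}$ and $h=\tau/S$. Drive the walk (6) by $\xi=\Lambda^{-12}\sum_{l\le\Lambda^{24}}g^l$, where the $g^l$ are independent draws from a $4L^3$-design. Then $Ez_S$ is within $M^{-10}$ of the mean of the distribution proportional to $e^{-U}$. It can be computed deterministically with $\exp(\Lambda^{O(1)})$ operations and evaluations of the $f_i'$.*

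Sums of independent moment-matching vectors were used by Kane [14] to fool polynomial threshold functions. We must show that they fool a nonlinear recursion of polynomial depth. The first step is a stability estimate. For a sequence $e=(e_k)_{k<S}$ of vectors, put $\|e\|_h^2=h\sum_k|e_k|^2$.

**Lemma 13** *Let each $H_k$ be an average of Hessians of $U$. If $y_0=0$ and $y_{k+1}=(I-hH_k)y_k+hA^\top e_k$, then*
$$\max_{k\le S}|y_k|+\|Ay\|_h\le C\tau\|e\|_h.$$

**Proof.** Put $\hat H=H_k+2I/\tau$. By (A2), $\hat H\succeq A^\top A/\tau$. Since $\|H_k\|\le4M^3$, we have $h\|\hat H\|\le\frac12$, and hence $h\|A\|^2\le\tau/2$. The vector $y'=y_k-h\hat Hy_k+hA^\top e_k$ therefore satisfies
$$
\begin{aligned}
|y'|^2&\le|y_k|^2-h\langle\hat Hy_k,y_k\rangle+2h\,e_k\cdot Ay_k+h\tau|e_k|^2\\
&\le|y_k|^2-\frac h{2\tau}|Ay_k|^2+3h\tau|e_k|^2.
\end{aligned}
$$
As $y_{k+1}=y'+(2/S)y_k$, Cauchy–Schwarz gives
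$$|y_{k+1}|^2+\frac h{2\tau}|Ay_k|^2\le(1+2/S)^2\big(|y_k|^2+3h\tau|e_k|^2\big).$$
Iterate, using $(1+2/S)^{2S}\le e^4$. $\square$

The main lemma says that the endpoint of the walk is nearly a low-degree polynomial in any one summand of the noise.

**Lemma 14** *Let $\lambda=\Lambda^{-12}$ and fix any $\bar\xi\in(\mathbb R^n)^S$. Let $z_S(g)$ be the endpoint of (6) with $\xi=\bar\xi+\lambda g$. There is a polynomial map $p_S$ of degree at most $L$ such that*
$$E|z_S(g)-p_S(g)|\le\sqrt m\,\Lambda^4(2/\Lambda)^L,$$
*both for standard Gaussian $g$ and for $g$ drawn from any $4L^3$-design.*

**Proof.** An ordinary Taylor expansion in $\lambda$ is not enough. Its second-order term can have a mean of size $\sqrt n$ in some direction. We move all such means into the base trajectory.

*Construction.* Write $E_0$ for Gaussian expectation. We define points $\bar z_k$ and polynomial maps $y_k^{(r)}(g)$, for $1\le r\le L$, by recursion on $k$. All of them vanish at $k=0$. Put $H_k=\nabla^2U(\bar z_k)$, $Y^{(r)}_{k,i}=a_i\cdot y_k^{(r)}$, and
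$$N_{k,i}^{(r)}=\sum_{l=2}^r\frac{f_i^{(l+1)}(a_i\cdot\bar z_k)}{l!}\sum_{r_1+\dots+r_l=r}Y_{k,i}^{(r_1)}\cdots Y_{k,i}^{(r_l)},$$
where all $r_j\ge1$. The recursion is
$$
\begin{aligned}
y_{k+1}^{(1)}&=(I-hH_k)y_k^{(1)}+\sqrt{2h}\,g_k,\\
y_{k+1}^{(r)}&=(I-hH_k)y_k^{(r)}-hA^\top\big(N_k^{(r)}-E_0N_k^{(r)}\big)\qquad(r\ge2),\\
\bar z_{k+1}&=\bar z_k-h\nabla U(\bar z_k)+\sqrt{2h}\,\bar\xi_k-hA^\top\sum_{r=2}^L\lambda^rE_0N_k^{(r)}.
\end{aligned}
$$
Each $y_k^{(r)}$ has degree at most $r$ and Gaussian mean zero. Set $p_k=\bar z_k+\sum_r\lambda^ry_k^{(r)}$.

*Size of the terms.* Let $G_r(g)$ be the supremum, over unit vectors $v$ in the space of $g$, of
$$\max\Big(\|\partial_vY^{(r)}\|_h,\ \max_{k,i}|\partial_vY^{(r)}_{k,i}|\Big).$$
Let $X_r=\max(G_r,\max_{k,i}|Y_{k,i}^{(r)}|)$. Differentiate the recursions in direction $v$ and apply Lemma 13. For $r=1$, the forcing term is $hA^\top e$ with $\|e\|_h=\sqrt2$, because $A$ contains the identity rows. For $r\ge2$, use the product rule, bounding the undifferentiated factors by their maxima. We get, pointwise in $g$,
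$$G_1\le C\tau,\qquad G_r\le C\tau\sum_{l=2}^r\Lambda^{l+1}\sum_{r_1+\dots+r_l=r}X_{r_1}\cdots X_{r_l}.$$

Put $D=4L^3$, and let $\alpha_r$ be the Gaussian $L^{D/r}$ norm of $X_r$. Each $Y^{(r)}_{k,i}$ has mean zero and gradient of length at most $G_r$. There are $m(S+1)\le e^L$ pairs $(k,i)$, and $D/r\ge L$. So (8) gives $\alpha_r\le C\sqrt D\,\|G_r\|_{L^{D/r}}$. Since $C\tau\sqrt D\le\Lambda^3$, Hölder's inequality yields
$$\alpha_1\le\Lambda^3,\qquad\alpha_r\le\sum_{l=2}^r\Lambda^{3l}\sum_{r_1+\dots+r_l=r}\alpha_{r_1}\cdots\alpha_{r_l}.$$
Unfolding this gives a sum over plane trees with $r$ leaves and fewer than $2r$ edges. There are at most $16^r$ such trees, and each contributes at most $\Lambda^{9r}$. Hence
$$\alpha_r\le\Lambda^{10r}. \tag{15}$$

*The residual.* Adding the recursions shows that $p_k$ obeys (6) with an extra term $hA^\top e_k$, where
$$e_{k,i}=f_i'(a_i\cdot p_k)-f_i'(a_i\cdot\bar z_k)-f_i''(a_i\cdot\bar z_k)\sum_{r=1}^L\lambda^rY_{k,i}^{(r)}-\sum_{r=2}^L\lambda^rN_{k,i}^{(r)}.$$
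Fix $k,i$ and put $\beta=\max_r|Y^{(r)}_{k,i}|^{1/r}$. Expand $f_i'$ about $a_i\cdot\bar z_k$ to degree $L$, with remainder. All products of total order $r_1+\dots+r_l\le L$ cancel. There are at most $2^r$ products of total order $r$, including those from the remainder. By (A1),
$$|e_{k,i}|\le\Lambda\sum_{r=L+1}^{L(L+1)}(2\Lambda\lambda\beta)^r.$$

For $l\le L$, the polynomial $(Y^{(l)}_{k,i})^{4L^2}$ has degree at most $D$. Its expectation is therefore the same under the design as under the Gaussian. Under either law, (15) gives $E\beta^{2r}\le L\Lambda^{20r}$ for $r\le L(L+1)$. Thus
$$(Ee_{k,i}^2)^{1/2}\le\Lambda\sqrt L\sum_{r>L}(2/\Lambda)^r\le\Lambda^2(2/\Lambda)^L.$$

Finally, $p_k-z_k$ satisfies the recursion of Lemma 13 with forcing $e$, with the Hessian averaged along the segment from $z_k$ to $p_k$. Hence $E|p_S-z_S|\le C\tau\sqrt{\tau m}\,\Lambda^2(2/\Lambda)^L$, which implies the lemma. $\square$

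**Lemma 15** *A $D$-design on $\mathbb R^d$ with at most $(d+1)^D$ points, and with rational points and probabilities, can be constructed in time $(dD)^{O(D)}$.*

**Proof.** In one dimension, round the $D+1$ Gauss–Hermite nodes to $D^{O(1)}$ bits and solve the moment equations for the weights. The original weights are at least $\exp(-D^{O(1)})$, and the Vandermonde matrix has condition number at most $\exp(D^{O(1)})$. So the new weights remain positive.

Now add one coordinate at a time. Take the product with the one-dimensional design, and use linear programming to find a basic nonnegative solution of the moment equations on that support. Its support is no larger than the number of monomials. The equations are always formed from the same nodes, so bit lengths do not accumulate. $\square$

**Proof (of Theorem 12).** Suppose first that all $g^l$ are Gaussian, so that $\xi$ is standard Gaussian. Then $z_1\sim N(-h\nabla U(0),2hI)$. Applying (A3) to the square root of its relative density bounds its relative entropy by $M^{O(1)}$. Apply Theorem 5 with $\alpha=L/\tau\ge1/M$ and $\beta=4M^3$. The relative entropy of $z_S$ is at most $M^{O(1)}e^{-L/2}+128M^{-31}$. Its mean is therefore within $\frac12M^{-10}$ of the target.

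Now replace the $g^l$ by draws from the design, one at a time. At each replacement, condition on the other summands and apply Lemma 14. The polynomial $p_S$ has the same expectation before and after. So $Ez_S$ changes in total by at most
$$2\sqrt m\,\Lambda^{28}(2/\Lambda)^L\le\tfrac12M^{-10}.$$
By Lemma 15, the number of tuples to enumerate is at most $(nS+1)^{4L^3\Lambda^{24}}=\exp(\Lambda^{O(1)})$. $\square$

**Proof (of Theorem 4).** We use induction on $t$. For $t\le L^{22}$, the expansion of $P_t$ has at most $n^t=\exp(L^{O(1)})$ terms, and each is integrated exactly.

For larger $t$, the potential (5) has the form required in this section, with $m=n+t$ and $A^\top A=B^\top B+I$. We check the three assumptions.

* The derivative bounds on $\phi$, $\zeta$ and $q$, with the chain rule, give (A1) for $\Lambda=L^{45}$. The largest term comes from the wall and is at most $(Cr^2/\delta)^r$.
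* Lemma 7 gives $\nabla^2U\succeq B^\top B/25-L^{-26}I$, which implies (A2) for $\tau=L^{26}$.
* Theorem 6 gives (A3).

Apply Theorem 12 with $M=W^3$, and then the second part of Theorem 6. For large $C_0$, each coordinate before normalization is within $2W^{-30}$ of $u_t^j$. By (1), the relative error after normalization is at most $\epsilon/2T$. Each day's return is then within a factor $1\pm\epsilon/2T$ of that of UNIVERSAL, which gives the claim about wealth.

It remains to account for rounding. Each step of (6) is $(1+1/S)$-Lipschitz in $z_k$, so precision $W^{-O(1)}$ per step suffices. The one-dimensional integrals defining $\phi$, $\zeta$ and $p_0$ can be computed by elementary quadrature to precision $\exp(-L^{O(1)})$ in time $\exp(L^{O(1)})$. The system for $p_0$ has bounded condition number in the Legendre basis, by the proof of Lemma 7. $\square$

## 7. Other applications

Theorem 12 applies directly when there are no walls. As an example, consider the Ising partition function
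$$Z=\sum_{s\in\{\pm1\}^n}\exp\big(\tfrac12s^\top Js+b\cdot s\big).$$
A random walk for this model is known to mix rapidly when the spectrum of $J$ has width less than 1 [9]. Yi [20] gives a deterministic polynomial-time scheme under a one-sided spectral condition, for zero field and entries of size $O(1/n)$. The following has no restriction on the field or on individual entries.

**Corollary 16** *If $J$ is symmetric and its eigenvalues lie in an interval of length $1-1/\kappa$, then $Z$ can be approximated deterministically to within a factor $1\pm\epsilon$ with $\exp((\kappa\log(n/\epsilon))^{O(1)})$ operations.*

**Proof.** Adding a multiple of $I$ to $J$ changes $Z$ by a known factor. So assume that the spectrum lies in $[\frac1{2\kappa},1-\frac1{2\kappa}]$. Let $a_i$ be the rows of $J^{1/2}$. Draw $s$ from the Ising distribution, and then $z\sim N(J^{1/2}s,I)$. The potential of $z$ is
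$$\tfrac12|z|^2-\sum_i\log\cosh(a_i\cdot z+b_i),$$
and its Hessian is at least $I/2\kappa$. Assumptions (A1)–(A3) hold with $L=\lceil C\log(\kappa n/\epsilon)\rceil$ and $\tau=\Lambda=\lceil C\kappa L\rceil$.

Theorem 12 estimates $Ez=J^{1/2}Es$, and hence the marginal of the first spin. Fix that spin to its apparently likelier value and repeat. The remaining matrix is a principal submatrix, so it satisfies the same spectral bounds. The product of the estimated marginals approximates the probability of one configuration, which determines $Z$. $\square$

## 8. Conclusions

On nondegenerate markets, UNIVERSAL can be followed to within a factor $1\pm\epsilon$, with no probability of failure, in quasi-polynomial time. The exponents are far too large for practical use. What the result shows is that, on these markets, randomness is not responsible for the exponential saving achieved in [13].

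Two questions remain open here. We do not know whether the running time can be made polynomial. We also do not know how to remove condition (2). It can force $\kappa$ to be of order $T$, for instance when one stock exactly replicates a basket of the others.
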